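# The Cost of Unknown Demand When Buyers Share a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist with constant marginal cost faces $n$ risk-neutral buyers with unit demands, whose valuations are drawn independently from an unknown distribution. Segal (2003) conjectured that her worst-case profit over all information structures is maximized by an ex post mechanism, which asks only for valuations. This paper shows that the conjecture is false when information structures have a common prior. In smooth single-peaked parametric families, a mechanism that elicits beliefs earns the known-demand monopoly profit up to a *total* loss that vanishes as $n\to\infty$, in every equilibrium of every such structure. For nonparametric profit curves with a quadratic peak, the worst-case total loss falls from order $n^{1/3}$ to $o(n^{1/3})$. With finitely many valuations and a continuous prior density, the limiting loss of the best mechanism is found exactly. It is the ex post loss with the sampling variance replaced by twice the area between the profit curve and its maximum, measured between tied optimal prices.

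---

A firm that launches a new product seldom knows its demand curve. It also seldom knows what its customers know. They may have heard nothing about one another, they may understand the market perfectly, or each may have picked up a different rumor. A selling procedure meant for such a market has to cope with both kinds of ignorance.

Ilya Segal (2003) dealt with the first kind by quoting each buyer the best price given the other buyers' bids. Compared with a seller who knows demand, this mechanism loses an amount of order $1/n$ per buyer in parametric models, and of order $n^{-2/3}$ when it uses the empirical distribution. Such rates reflect statistical limits on pricing from $n$ observations, as later work on sample complexity has confirmed (see Zhiyi Huang et al. (2018)). Segal dealt with the second kind by requiring incentive and participation constraints to hold ex post. To justify this, he conjectured that no other mechanism does better in the worst case over information structures.

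Is the statistical cost of learning demand really unavoidable? This paper shows that it is not, provided that marginal cost is constant and the buyers' beliefs, whatever they are, derive from a common prior. In a smooth single-peaked parametric family, the seller can guarantee the known-demand profit up to a total loss that tends to zero. She needs to know neither the prior, nor the buyers' information, nor the equilibrium played. No mechanism can guarantee more than the known-demand profit, so this solves the maxmin problem asymptotically. The same construction beats the $n^{-2/3}$ rate for nonparametric profit curves with a quadratic peak.

A loss remains when the profit curve $\pi$ can have two separate peaks $p<p'$ of equal height $\pi^*$. A seller who uses bids alone observes the profit difference between these prices with variance $\pi^*(p'-p)$ per buyer. With finitely many valuations and a continuous prior density, the best mechanism has the limiting loss that she would have if the variance were

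$$2\int_p^{p'}[\pi^*-\pi(x)]\,dx,$$

which is always smaller. For example, with valuations 1 and 2, eliciting beliefs is worth exactly as much in the limit as doubling the sample.

The mechanism uses each buyer's forecasts to replace his observation with a substitute. Side bets ensure that the seller loses nothing by treating the substitutes as unbiased. If their variance is small, she prices accurately. If it is large, the buyers' beliefs distinguish their valuations well enough for her to profit from selling them discounts.

The closest earlier result points the other way. Kim-Sau Chung and Jeffrey C. Ely (2007) proved the conjecture for single-object auctions, under a regularity condition, when beliefs need *not* have a common prior (see also Yi-Chun Chen and Jiangtao Li (2018)). With a common prior, Takuro Yamashita (2018) gave conditions under which the second-price auction is rate-optimal. Nir Bachrach et al. (2026) found dominant-strategy auctions optimal for a seller who knows certain expected order statistics. Buyers' knowledge of the market is put to use by Bernard Caillaud and Jacques Robert (2005), Pablo Azar et al. (2012), Benjamin Brooks (2013), and Zhihao Gavin Tang et al. (2026). The difficulty here is that the benchmark is the true distribution, which may be unknown even to all the buyers together.

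Several tools are borrowed. The side bets descend from Jacques Crémer and Richard P. McLean (1988), and the layered reports with small rewards from Dilip Abreu and Hitoshi Matsushima (1992). Bounding profit by adding a multiple of a buyer's gain from deviating follows Brooks and Songzi Du (2021, 2024), in whose work exponential signals also appear as worst cases. Unbiased estimation of trigonometric approximations was used by Oleg Lepski et al. (1999).

Section I sets out the model, and Section II builds the mechanism. Section III obtains the two improvements in convergence rates. Section IV derives the exact limit with finitely many valuations. Section V concludes.

## I. Setup

There are $n$ risk-neutral buyers with unit demands and quasilinear utilities. Valuations and prices are measured net of the seller's constant marginal cost. A distribution $F$ is drawn from a prior $\mu$, and then $v_1,\dots,v_n$ are drawn independently from $F$. Valuations have a finite mean. Write

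$$\phi_x(v)=x\,\mathbf 1\{v\ge x\},\qquad \pi(x|F)=E_F\,\phi_x(v),\qquad \pi^*(F)=\max_x\pi(x|F).$$

An *information structure* is a joint distribution of $F$, the valuations, and types $t_1,\dots,t_n$ that agrees with this description and makes $v_i$ a function of $t_i$. Buyer $i$ observes $t_i$ and updates by Bayes' rule. Types are otherwise arbitrary.

A mechanism is *admissible* if it has a Bayes-Nash equilibrium under every information structure, and each buyer has a strategy that secures a nonnegative payoff whatever the others do. Its *loss* is $nE_\mu\pi^*(F)$ minus the infimum of its expected profit over all information structures and equilibria. Losses are thus totals, not per capita amounts. Let $L_n^*(\mu)$ be the infimum of the loss over admissible mechanisms. If $F$ is public and buyers otherwise know only their valuations, no mechanism earns more than $\pi^*(F)$ per buyer (Roger B. Myerson (1981)). Hence $L_n^*(\mu)\ge0$.

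An *ex post mechanism* asks only for valuations and satisfies dominant-strategy incentive compatibility and ex post individual rationality. The best one offers buyer $i$ a price maximizing $E[\phi_x(v_i)\mid\mathbf v_{-i}]$ (Segal (2003), Proposition 4). Let $L_n^{ep}(\mu)$ be its loss under truthful bidding. For common priors, the conjecture says that $L_n^*=L_n^{ep}$.

Below, $C$ and $c_0$ denote positive constants that may change between occurrences, and $\mathcal N$ is the standard normal distribution function.

## II. A Mechanism That Elicits Beliefs

### A. *Selling a discount*

Fix $\bar p\ge1$ and $\varepsilon\in(0,1/2]$, and put $\gamma=\bar p/\sqrt{2\varepsilon}$ and $I=[-2\gamma-\bar p,\bar p]$. For prices $p<p'$ in $[1/\bar p,\bar p]$, define

$$a(v)=\phi_{p'}(v)-\phi_p(v),\qquad r(v)=(v-p)_+-(v-p')_+,$$

$$w(v)=r(v)-a(v)=v\,\mathbf 1\{p\le v<p'\}.$$

Raising the price from $p$ to $p'$ gains the seller $a$, costs the buyer $r$, and destroys surplus $w$. With $D(x)=\Pr(v\ge x)$, we have

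$$E_Fa^2=(p'-p)^2D(p')+p^2[D(p)-D(p')],$$

$$E_Fw^2=p^2D(p)-p'^2D(p')+2\int_p^{p'}\pi(x|F)\,dx.$$

Subtracting gives

$$E_F[a^2-w^2]=2\int_p^{p'}[\pi(p'|F)-\pi(x|F)]\,dx\equiv\sigma^2_{pp'}(F).\tag{1}$$

Define also

$$\kappa(v)=a^2-w^2+\varepsilon(p'-p)^2\mathbf 1\{p\le v<p'\},\qquad c(v,d)=\phi_{p'}(v)+\frac{(1-\varepsilon)d^2-\kappa(v)}{4\gamma}.$$

A *discount option* with weight $\lambda\in[0,1]$ and stake $b\in\mathbb R$ works as follows. The buyer chooses $z\in[0,1]$ and pays the fee $\gamma(\lambda z^2+2bz)$. With probability $\lambda$ he is offered the good, at price $p$ with probability $z$ and at $p'$ otherwise. The weight and stake are random and outside his control, and he chooses $z$ before seeing them.

**LEMMA 1:** *Suppose a buyer with valuation $v$ has expectations $\bar\lambda$ and $\bar b$ of the weight and stake. Any optimal choice of $z$ gives the seller an expected profit from the option of at least*

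$$\min_{d\in I}\ \{\bar\lambda\,c(v,d)+\bar b\,(a(v)-d)\}.$$

**PROOF:**

The buyer maximizes $\bar\lambda(zr-\gamma z^2)-2\gamma\bar bz$, so

$$(1-z)[\bar\lambda(r-2\gamma z)-2\gamma\bar b]\le0.$$

The seller receives $\bar\lambda(\phi_{p'}-za+\gamma z^2)+2\gamma\bar bz$. Add to this $w/(2\gamma)$ times the nonpositive expression above, and put $d=r-z(2\gamma+w)\in I$. Since $r-w=a$, the sum equals

$$\bar\lambda\left[\phi_{p'}+\frac{d^2-w^2z^2-(a^2-w^2)}{4\gamma}\right]+\bar b\,(a-d).$$

The term $w^2z^2$ vanishes unless $p\le v<p'$. In that case $0\le wz\le\bar p(r-d)/(2\gamma)$, so $w^2z^2\le\varepsilon[d^2+(p'-p)^2]$. ∎

The number $d$ is the substitute for the observation $a(v)$. By (1), for small $\varepsilon$ the function $c$ exceeds the profit from posting $p'$ on average once $Ed^2$ is above about $\sigma^2_{pp'}$.

### B. *Collecting forecasts*

Consider $N$ buyers, $K$ price pairs $p_e<p'_e$, and $M$ candidate prices $x_l$, all in $[1/\bar p,\bar p]$. From now on $a=(a_1,\dots,a_K)$, and for $d\in I^K$ we let $c(v,d)$ be the average of the $K$ corresponding functions.

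A *design* assigns to each buyer $j$ a weight $\lambda_j\in[0,1]$, a vector of stakes $b_j\in\mathbb R^K$, and a lottery over the candidate prices. These are bounded measurable functions of $(\mathbf v_{-j},\mathbf d_{-j})$, where each $d_i\in I^K$. Let $R_j$ be the expectation of $\phi_x(v_j)$ under $j$'s lottery, and define

$$\Phi(\mathbf v,\mathbf d)=\sum_j\big[(1-\lambda_j)R_j+\lambda_jc(v_j,d_j)+b_j\cdot(a(v_j)-d_j)\big].$$

**LEMMA 2:** *For every design and every $\eta>0$, some admissible mechanism earns at least $E\inf_{\mathbf d}\Phi(\mathbf v,\mathbf d)-\eta$ in every equilibrium of every information structure.*

**PROOF:**

Each buyer $j$ simultaneously submits a bid, a vector $z_j\in[0,1]^K$, and $H$ forecasts $(\hat\lambda_j^k,\hat b_j^k)$. Forecasts lie in a bounded box containing the range of $(\lambda_j,b_j)$, with $\hat\lambda_j^k\in[0,1]$. Treating the bid as $v_j$, the seller forms the convex functions

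$$\ell_j^k(d)=\hat\lambda_j^k\,c(v_j,d)+\hat b_j^k\cdot(a(v_j)-d).$$

She sets $d_j^1=0$ and lets $d_j^{k+1}$ be the projection onto $I^K$ of $d_j^k-H^{-1/2}\nabla\ell_j^k(d_j^k)$. The domain and the gradients are bounded, so the regret bound for projected gradient descent (Martin Zinkevich (2003)) gives

$$\min_{d\in I^K}\frac1H\sum_k\ell_j^k(d)\ \ge\ \frac1H\sum_k\ell_j^k(d_j^k)-\frac C{\sqrt H}.\tag{2}$$

Let $(\lambda_j^k,b_j^k)$ be the design evaluated at $(\mathbf v_{-j},\mathbf d^k_{-j})$. Forecast $k$ receives a small nonnegative reward that decreases linearly in its squared distance from $(\lambda_j^k,b_j^k)$.

To price buyer $j$, the seller draws $k$ and $e$ uniformly. With probability $1-\lambda_j^k$ she uses the design's lottery at $(\mathbf v_{-j},\mathbf d^k_{-j})$. Otherwise she uses the discount option on pair $e$. The fee for each option $e$ is computed with weight $\sum_k\lambda_j^k/(HK)$ and stake $\sum_kb^k_{je}/H$. With a small independent probability, this price and these fees are replaced by a random price with full support and finite mean. The buyer purchases if and only if his bid is at least the price.

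Bidding truthfully with $z_j=0$ secures a nonnegative payoff. Since $d_i^k$ depends only on buyer $i$'s reports, no buyer can influence his own weights, stakes, or lottery. Therefore every best response, almost surely, bids truthfully, reports the conditional expectation of each $(\lambda_j^k,b_j^k)$, and chooses $z_j$ optimally. The target of forecast $k$ depends only on bids and earlier forecasts, so these conditions define an equilibrium recursively.

In any equilibrium, Lemma 1 bounds the interim profit from $j$'s options below by the left side of (2). Since $v_j$ and $d_j^k$ are known to buyer $j$, iterated expectations give

$$E\,\ell_j^k(d_j^k)=E\big[\lambda_j^kc(v_j,d_j^k)+b_j^k\cdot(a(v_j)-d_j^k)\big].$$

Adding the profit from the lotteries, the seller earns at least $H^{-1}\sum_kE\,\Phi(\mathbf v,\mathbf d^k)-\eta$ when $H$ is large and the rewards and replacement probability are small. ∎

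The common prior enters the construction only through this use of iterated expectations.

### C. *Pricing from the forecasts*

Call $g=(g_1,\dots,g_M)$ a *rule* if its components are strictly positive trigonometric polynomials on $\mathbb R^K$ that sum to one. Any continuous map from a cube into lotteries can be uniformly approximated by rules: extend it periodically, take Fejér means, and mix slightly with the uniform lottery.

The next lemma is proved in the Appendix. It says that the seller can apply any rule to the *true* profit differences, observed with a noise whose variance is governed by (1) and not by the variance of $a$.

**LEMMA 3:** *Fix $\bar p,\varepsilon,K,M$, a rule $g$, and positive numbers $A,s,\tau$ with $\tau<s^2$. There are $\delta,C>0$ such that the following holds for all large $N$. For every scale $\nu\in[\sqrt N,N]$, every $u_0\in\mathbb R^K$, and any pairs and candidate prices, there is a design with $|\Phi|\le CN^{3/2}$ and the following property. Suppose that $F$ and $m=E_Fa$ satisfy*

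*(i) $N\,E_F|\phi_x-\phi_{x'}|\le A\nu$ for any two of the prices $x_l,p_e,p'_e$;*

*(ii) $N|\pi(x|F)-\pi(x'|F)|\le\delta\nu$ for any two of the prices $x_l,p'_e$;*

*(iii) $N|m|^2\le s^2\nu$ and $N\sum_eE_F\kappa_e\le[(1-\varepsilon)(s^2-\tau)-\tau]\,\nu$.*

*Then*

$$N\pi^*(F)-E_F\inf_{\mathbf d}\Phi\ \le\ N\sum_l[\pi^*(F)-\pi(x_l|F)]\Big(\bar g_l+\frac C{\sqrt\nu}\Big)+\frac C\nu,\tag{3}$$

*where $\bar g_l=E\,g_l(Nm/\sqrt\nu-u_0+\xi)$ and $\xi$ is a centered normal vector with covariance at most $s^2\,\mathrm{Id}$.*

To locate suitable prices we use a *pilot group* of $\lfloor\beta n\rfloor$ buyers, with $\beta<1/2$. All buyers bid, and the pilot bids are announced. The design for the other $N$ buyers is chosen as a function of these bids, and those buyers then submit their remaining reports. Each pilot buyer faces a price computed from the $N$ other bids, replaced with a tiny probability by a full-support random price.

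All bids remain truthful. Lemma 2 applies conditionally on the announcement, and we take its error to be $1/n$. Given $F$ and the announcement, the $N$ remaining valuations are independent draws from $F$, so Lemma 3 applies as well.

## III. Rates of Convergence

The lower bounds for ex post mechanisms use a standard two-point argument. Suppose that two distributions generate samples within total variation distance $1/2$, and that no price comes within $\omega$ of the optimal profit under both. Then the expected losses of any sample-based price under the two distributions sum to at least $\omega/2$.

### A. *Parametric families*

Call a family $\{F(\cdot|\theta)\}_{\theta\in\Theta}$, with $\Theta$ a compact Euclidean set, *smooth and single-peaked* if it satisfies three conditions.

1. There are a continuous function $p^*(\theta)>0$ and $\alpha>0$ such that $p^*(\theta)$ is optimal and $\pi^*(\theta)-\pi(x|\theta)\ge\alpha\min\{(x-p^*(\theta))^2,1\}$ for all $x$ and $\theta$.
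2. $\pi(x|\theta)$ agrees with a $C^3$ function on a neighborhood of the graph of $p^*$.
3. There are estimators $\hat\theta_n\in\Theta$ with $\sup_{n,\theta}E_\theta|\sqrt n(\hat\theta_n-\theta)|^4<\infty$.

Segal's exponential family qualifies when its hazard rate lies in a compact subinterval of $(0,\infty)$.

**PROPOSITION 1:** *Consider a smooth and single-peaked family.*

*(a) There are admissible mechanisms, independent of the prior, whose loss tends to zero uniformly over all priors on $\Theta$. In particular, $\sup_\mu L^*_n(\mu)\to0$.*

*(b) Suppose also that $F(\cdot|\theta)$ is Lipschitz in $\theta$ in Hellinger distance, and that $\mu$ has a density that is continuous and positive at an interior point where $\nabla p^*\ne0$. Then $\liminf_nL_n^{ep}(\mu)>0$.*

**PROOF:**

(a) We choose constants in the order $\beta,B,\eta,\Delta$. The constants $C,C_1,C_2$ below do not depend on them. Offer the pilot buyers $p^*(\hat\theta_N)$. Since $\pi^*(\theta)-\pi(p^*(\theta')|\theta)\le C|\theta-\theta'|^2$, the total loss on them is at most $C\beta$.

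Let $\tilde\theta$ be the pilot estimate. Use the single pair $p'=p^*(\tilde\theta)$, $p=p'-\Delta$, and put

$$h=\sqrt N(\theta-\tilde\theta),\qquad\zeta=\pi_{x\theta}(p'|\tilde\theta)\cdot h,\qquad\tilde\alpha=-\pi_{xx}(p'|\tilde\theta)\ge2\alpha.$$

Then $|\zeta|\le C_1|h|$, and $E|h|^4\le C_\beta$ for a constant depending on $\beta$. Choose numbers $y_l\in[-C_1B,C_1B]$ and a rule $G$ such that

$$\sum_lG_l(u)(y_l-u)^2\le\eta\quad\text{for }|u|\le C_1B.$$

Apply Lemma 3 with $g_l(u)=G_l(u/\Delta)$ and

$$x_l=p'+\frac{y_l}{\tilde\alpha\sqrt N},\quad\nu=N,\quad\varepsilon=\tfrac12,\quad\tau=\Delta^3,\quad s^2=C_2\Delta^3,\quad u_0=\sqrt N\,m(\tilde\theta),$$

where $m(\theta)=\pi(p'|\theta)-\pi(p|\theta)$.

At $\theta=\tilde\theta$, profit on $[p,p']$ is within $O(\Delta^2)$ of its maximum, and the interval has probability $O(\Delta)$. Hence $m=O(\Delta^2)$ and, by (1), $E\kappa=O(\Delta^3)$. For $C_2$ large, condition (iii) therefore holds whenever $|\theta-\tilde\theta|\le\delta_1$, for some small $\delta_1$ depending on $\Delta$. Condition (i) holds with $A=\bar p$, and (ii) holds for large $N$. The event $|\theta-\tilde\theta|>\delta_1$ has probability $O(N^{-2})$, so it contributes $o(1)$ to the loss.

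For $|h|\le B$, Taylor expansion gives, uniformly in $\theta$,

$$\sqrt N(p^*(\theta)-p')=\frac\zeta{\tilde\alpha}+o(1),\qquad\frac{\sqrt N\,m(\theta)-u_0}\Delta=\zeta+O(\Delta B)+o(1).$$

Moreover $E|\xi/\Delta|\le\sqrt{C_2\Delta}$. The rule $G$ is Lipschitz and independent of $\Delta$. Thus, for small $\Delta$ and large $N$, the weights $\bar g_l$ are close enough to $G_l(\zeta)$ that $\sum_l\bar g_l(y_l-\zeta)^2\le2\eta$. Since

$$N[\pi^*(\theta)-\pi(x_l|\theta)]\le C(y_l-\zeta)^2+o(1),$$

the right side of (3) is at most $C\eta+o(1)$.

For $B<|h|\le\delta_1\sqrt N$, every candidate is within $C|h|/\sqrt N$ of $p^*(\theta)$, so the right side of (3) is at most $C|h|^2+o(1)$. Altogether the loss is at most $C(\beta+\eta+C_\beta/B^2)+o(1)$, uniformly in the prior. The first term can be made arbitrarily small, and a diagonal choice of constants proves (a).

(b) Near the stated point, pair $\theta$ with $\theta+c_0e/\sqrt n$, where $e$ is a direction in which $p^*$ increases. For small $c_0$ the two samples are within total variation distance $1/2$. The optimal prices differ by order $n^{-1/2}$, so the two-point argument applies with $\omega$ of order $1/n$. Integrate over a small ball and sum over buyers. ∎

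### B. *Nonparametric families*

Fix $\alpha\in(0,1/4]$. Let $\mathcal F_\alpha$ consist of all distributions on $[0,1]$ that have an optimal price $p^*\in[\alpha,1-\alpha]$ with

$$\alpha(x-p^*)^2\le\pi^*(F)-\pi(x|F)\le(x-p^*)^2/\alpha\quad\text{for all }x\in[0,1].$$

**PROPOSITION 2:** *There are admissible mechanisms, depending only on $n$ and $\alpha$, whose loss is $o(n^{1/3})$ uniformly over priors on $\mathcal F_\alpha$. In contrast, the supremum of $L_n^{ep}(\mu)$ over these priors is at least $c_0n^{1/3}$ for large $n$.*

**PROOF:**

Because $D(x)=\pi(x|F)/x$, any $x,x'\in[\alpha/2,1]$ satisfy

$$E_F|\phi_x-\phi_{x'}|\le C\big[|x-x'|+(x-p^*)^2+(x'-p^*)^2\big].\tag{4}$$

Take a grid of mesh $\eta N^{-1/3}$, with $\eta\le1$. Let $\tilde p$ be the grid price in $[\alpha,1-\alpha]$ that is most profitable in the pilot sample, and put $h=N^{1/3}|\tilde p-p^*|$.

Compare a grid price at distance $yN^{-1/3}$ from $p^*$, where $y\ge2/\alpha$, with the eligible grid price nearest $p^*$. The profit difference has mean at least $\alpha y^2N^{-2/3}/2$ and, by (4), variance at most $CyN^{-1/3}$. Bernstein's inequality and a union bound give

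$$\Pr(h\ge y)\le C_{\beta,\eta}\,e^{-c_0\beta y^3}.\tag{5}$$

Price the pilot buyers by the same method, using the other bids and mesh $N^{-1/3}$. The loss on them is at most $C\beta N^{1/3}$.

Let $B$ be a multiple of $\eta$. The candidates $x_1<\dots<x_M$ are the grid points within $BN^{-1/3}$ of $\tilde p$, and the pairs are consecutive candidates. Set $\nu=N^{2/3}$, $u_0=0$, $\varepsilon=1/2$, and $\tau=s^2/4$.

Write $S_l(u)=u_1+\dots+u_{l-1}$. At $u=Nm/\sqrt\nu$ we have $S_l(u)=N^{2/3}[\pi(x_l|F)-\pi(x_1|F)]$. By approximating a logit choice, select a rule with

$$\sum_lg_l(u)\Big[\max_{l'}S_{l'}(u)-S_l(u)\Big]\le\eta^2\quad\text{for }\|u\|_\infty\le4B^2/\alpha.$$

Then take $s$ so small that replacing $g_l(u)$ by $Eg_l(u+\xi)$ raises this sum by at most $\eta^2$.

Suppose $h\le\log N$. By (4), condition (i) holds with $A=CB$ for large $N$. Throughout the range of the candidates, profit is within $O(N^{-2/3}\log^2N)$ of its maximum. By (1), the left sides of (ii) and (iii) are therefore $o(\nu)$, and Lemma 3 applies.

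If $h\le B$, some candidate is within one mesh of $p^*$, and the right side of (3) is at most $N^{1/3}[\eta^2/\alpha+2\eta^2+o(1)]$. If $B<h\le\log N$, it is at most $CN^{1/3}h^2$. The event $h>\log N$ contributes $o(1)$ by (5). Choosing $\beta$ and $\eta$ small and then $B$ large makes the loss an arbitrarily small multiple of $N^{1/3}$. A diagonal choice proves the first claim.

For the second, consider the profit curves $x(1-x)\pm\Delta^2\varphi((x-\frac12)/\Delta)$. Here $\varphi$ is smooth, odd, and compactly supported, with $\varphi'(0)>0$ and $|\varphi''|\le1$. For small $\Delta$ these curves define members of $\mathcal F_\alpha$ whose optimal prices differ by a positive multiple of $\Delta$. Their densities are $1+O(\Delta)$ and differ only on an interval of length $O(\Delta)$, so their squared Hellinger distance is $O(\Delta^3)$. Apply the two-point argument with $\Delta=c_0n^{-1/3}$. ∎

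## IV. The Optimal Guarantee with Finitely Many Valuations

Now let valuations lie in a fixed finite set of positive numbers, and let $\mu$ have a continuous density $f$ on the closed simplex of distributions. For valuations $p<p'$, let $T_{pp'}$ be the set of distributions under which both prices are optimal. Let $\mu_{pp'}$ be surface measure on $T_{pp'}$ weighted by $f/|\nabla m|$, where $m(F)=\pi(p'|F)-\pi(p|F)$ and the gradient is taken within the simplex. This is the prior density of a tie, per unit of profit difference.

**PROPOSITION 3:** *With finitely many positive valuations and a continuous prior density,*

$$\lim_{n\to\infty}L_n^*(\mu)=\sum_{p<p'}\int_{T_{pp'}}\int_p^{p'}[\pi^*(F)-\pi(x|F)]\,dx\;\mu_{pp'}(dF),\tag{6}$$

$$\lim_{n\to\infty}L_n^{ep}(\mu)=\sum_{p<p'}\int_{T_{pp'}}\tfrac12\,\pi^*(F)\,(p'-p)\;\mu_{pp'}(dF).\tag{7}$$

On $T_{pp'}$ we have $\pi(x|F)\ge x\pi^*/p'$ for $0<x\le p'$. Each term of (6) is therefore at most $1-p/p'$ times the corresponding term of (7). So the conjecture fails for large $n$ whenever (7) is positive. With just two valuations the ratio is exactly $1-p/p'$. For valuations 1 and 2 and a uniform prior, the two limits are $1/8$ and $1/4$.

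The Appendix proves that these limits can be attained. This section shows that they cannot be improved.

### A. *A worst-case information structure*

An *extremal market* with support $y_1<\dots<y_k$ has $\Pr(v\ge y_l)=y_1/y_l$, so its optimal prices are exactly its support points. Dirk Bergemann et al. (2015, Lemma 1) show that every distribution on a finite set of positive valuations for which $p$ is optimal is a mixture of extremal markets whose supports contain $p$. If $p'$ is also optimal for the mixture, it must be optimal in each component, and so it belongs to each support.

We attach a *score* to the buyers in such a component. Fix $\rho\in(0,1)$ and an integer $\bar G\ge0$. For $l<k$ put

$$\Delta_l=y_{l+1}-y_l,\qquad q_l=y_l/y_{l+1},\qquad\delta_l=q_l\Delta_l(1-\rho)/\rho.$$

Let $\bar G_l=\bar G$ if $p\le y_l<p'$, and $\bar G_l=0$ otherwise. Draw independent $G_l\in\{0,\dots,\bar G_l\}$ with $\Pr(G_l\ge j)=\rho^j$ for $j\le\bar G_l$, and put $e_l=\Delta_l\mathbf 1\{G_l<\bar G_l\}$.

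A buyer arrives at $y_1$ with score zero. On arrival at $y_l$ with $l<k$, his score falls by $\delta_lG_l$. With probability $1-q_l$ he then stops. Otherwise his score rises by $e_l$ and he arrives at $y_{l+1}$. At $y_k$ he stops. His type consists of his component, his final valuation $v$, and his final score $d$.

Since $E[\delta_lG_l]=q_lEe_l$, the score is a martingale and $Ed=0$. Its mean conditional on $v\ge y_l$ is $\sum_{j<l}(1-q_j)Ee_j$. It follows that

$$\Gamma\equiv E[a(v)d]=\sum_l\frac{y_1\Delta_l}{y_{l+1}}\,Ee_l.$$

Let $J=Ed^2$. As $\bar G\to\infty$ and then $\rho\to1$, the fall $\delta_lG_l$ for $p\le y_l<p'$ becomes exponential with mean $q_l\Delta_l$. The variance of that martingale step, given arrival, tends to $q_l\Delta_l^2$. Hence

$$\Gamma,\ J\ \longrightarrow\sum_{l:\,p\le y_l<p'}\frac{y_1\Delta_l^2}{y_{l+1}}=\sigma^2_{pp'}.\tag{8}$$

A *scored market* is a mixture $P_0$ of such components, whose parameters may differ. Its $\Gamma$, $J$, and $\sigma^2_{pp'}$ are the corresponding averages. Let $F_\theta$ be the distribution of valuations under $P_\theta(t)=P_0(t)(1+\theta d(t))$.

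**LEMMA 4:** *Let $\theta$ be a random scalar with $|\theta|\max|d|\le1/2$, and let types be drawn independently from $P_\theta$. In every equilibrium of every admissible mechanism, buyer $i$'s expected payment falls short of $E\pi^*(F_\theta)$ by at least*

$$\Gamma\big(E\theta_+-E\hat\theta_+\big),\qquad\text{where }\hat\theta=E[\theta\mid\mathbf t_{-i}].\tag{9}$$

**PROOF:**

Fix a component. By the conditional means just computed, its profit is $y_1$ at price $p$, and $y_1+\Gamma\theta$ at prices $p'$ and $y_k$.

Let $X_{y,d}$ and $Y_{y,d}$ be the expected allocation and payment from the strategy of type $(y,d)$, as functions of $\mathbf t_{-i}$. Taking expectations over the unconditional distribution of $(\theta,\mathbf t_{-i})$, define

$$U(y,d)=E[(1+\theta d)(yX_{y,d}-Y_{y,d})],\qquad U'(y,d)=E[\theta(yX_{y,d}-Y_{y,d})].$$

The quantity $U$ is a positive multiple of interim utility, so $U\ge0$. Its mean under $P_0$ is ex ante utility. The condition that type $(\hat y,\hat d)$ not imitate $(y,d)$ reads

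$$U(\hat y,\hat d)\ge U(y,d)+(\hat d-d)U'(y,d)+(\hat y-y)E[(1+\theta\hat d)X_{y,d}].\tag{10}$$

Consider a buyer who arrives at $y_l$ with score $b$, and let $D_l=b-\delta_lG_l$. Note that $(y_l,b)$ is itself a type. Apply (10) along the scores $b,b-\delta_l,b-2\delta_l,\dots$. Since $\delta_l\Pr(G_l>j)=q_l\Delta_l\Pr(G_l=j)$ for $j<\bar G_l$, this gives

$$EU(y_l,D_l)\ge U(y_l,b)-q_lE[e_lU'(y_l,D_l)].$$

Next apply (10) to $(y_{l+1},D_l+e_l)$ imitating $(y_l,D_l)$. The terms in $U'$ cancel, leaving

$$(1-q_l)EU(y_l,D_l)+q_lEU(y_{l+1},D_l+e_l)\ge U(y_l,b)+q_l\Delta_lE[(1+\theta(D_l+e_l))X_{y_l,D_l}].$$

Average over $b$, multiply by the arrival probability $y_1/y_l$, and sum over $l<k$. The utilities on arrival telescope, and $U(y_1,0)\ge0$. So ex ante utility is at least

$$\sum_{l<k}\frac{y_1\Delta_l}{y_{l+1}}E[(1+\theta(D_l+e_l))X_{y_l,D_l}].$$

The surplus from buyers who stop at $y_l$, $l<k$, is $(y_1\Delta_l/y_{l+1})E[(1+\theta D_l)X_{y_l,D_l}]$. The surplus from those at $y_k$ is at most $y_1+\Gamma E\theta$. Payment is surplus minus utility, so it is at most

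$$y_1+\Gamma E\theta+\sum_{l<k}\frac{y_1\Delta_l}{y_{l+1}}E[-\theta e_lX_{y_l,D_l}]\ \le\ y_1+\Gamma E\theta+\Gamma E(-\hat\theta)_+=y_1+\Gamma E\hat\theta_+.$$

The inequality holds because each $X$ is a $[0,1]$-valued function of $\mathbf t_{-i}$. Average over components and use $\pi^*(F_\theta)\ge\pi^*(F_0)+\Gamma\theta_+$. ∎

Expression (9) is the Bayes risk of guessing the sign of $\theta$ from $\mathbf t_{-i}$ when a mistake costs $\Gamma|\theta|$. Taking $\theta=\pm c_0/\sqrt n$ with equal probabilities shows that, even with two valuations, every admissible mechanism loses order $\sqrt n$ under some prior. Propositions 1 and 2 therefore need a restriction on the shape of the profit curve.

### B. *The lower bounds in Proposition 3*

Fix $\eta>0$. Almost every point of $T_{pp'}$ has full support and no third optimal price. Choose finitely many disjoint compact patches of such points that cover all but $\eta$ of the total tie measure. Make each patch $O$ so small that, for some center $F_*$, the function $\sigma^2_{pp'}$ is within $\eta$ of its value at $F_*$, and every $F_0\in O$ can be written as

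$$F_0=(1-\eta)F_*+\eta F',\qquad F'\in T_{pp'}.$$

Score the components of $F_*$ with parameters near the limit in (8). Score those of $F'$, chosen measurably, with $\bar G=0$, so that their scores vanish. Then $\Gamma$, $J$, and the direction $(F_\theta-F_0)/\theta$ are the same for all $F_0\in O$. Both $\Gamma$ and $J$ are as close as desired to $(1-\eta)\sigma^2_{pp'}(F_*)$, and $m(F_\theta)=\Gamma\theta$.

For small $\theta_0$, the tubes $\{F_\theta:F_0\in O,\ |\theta|\le\theta_0\}$ are disjoint and lie in the simplex. Define an information structure as follows. If $F$ lies in no tube, announce it. If $F=F_\theta$ lies in a tube, announce $F_0$ and draw types from $P_\theta$. In the first case the conditional loss is nonnegative, and in the second Lemma 4 applies.

Pair $\theta=h/\sqrt n$ with $-h/\sqrt n$. The log likelihood ratio of $\mathbf t_{-i}$ is $2hn^{-1/2}\sum_{j\ne i}d(t_j)+o(1)$. The normalized sum of scores is asymptotically normal with mean $\pm hJ$ and variance $J$. So the least possible sum of the two error probabilities tends to $2\mathcal N(-h\sqrt J)$.

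Change variables from $F$ to $(F_0,m)$, where $m=\pm\Gamma h/\sqrt n$, and sum over buyers. By continuity of $f$ and Fatou's lemma, the tube contributes at least

$$\mu_{pp'}(O)\int_0^\infty\Gamma^2h\cdot2\mathcal N(-h\sqrt J)\,dh=\mu_{pp'}(O)\,\frac{\Gamma^2}{2J}\tag{11}$$

to $\liminf L_n^*$. Summing over patches and letting $\eta\to0$ gives the lower bound in (6).

For ex post mechanisms, use instead the tubes $F_\theta(v)=F_0(v)+\theta a(v)F_*(v)$, written as probability mass functions. For small $\theta_0$, only $p$ or $p'$ can be optimal against any mixture along a line of the tube. Even a seller who is told $F_0$ therefore loses the Bayes risk (9), now with score $d=aF_*/F_0$. Here $\Gamma=E_{F_*}a^2=\pi^*(F_*)(p'-p)$ and $J\le\Gamma/(1-\eta)$. Formula (11) gives the lower bound in (7). ∎

## V. Conclusion

A seller with constant marginal cost who knows only that her buyers share a prior is not confined to the statistical information in their bids. In smooth single-peaked parametric families, her ignorance of demand costs nothing in the limit, even in total. With finitely many valuations it costs the amount in (6), which depends on how far profit dips between competing optimal prices. A maxmin justification of ex post pricing in these markets must therefore rest on something more than unknown information, such as the inconsistent beliefs allowed by Chung and Ely (2007).

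The mechanisms have clear limitations. They ask for many forecasts, they rely on risk neutrality, and they may charge a buyer who ends up with no good. The results are asymptotic, and the exact rates behind the $o(1)$ and $o(n^{1/3})$ bounds are not determined here. Nonlinear costs also remain open, since a buyer's forecasts could then affect his own allocation through the quantities sold to others.

## Appendix: Proofs of Lemma 3 and of Attainability in Proposition 3

**PROOF OF LEMMA 3:**

*The lottery.* Write $g_l(u)=\sum_\omega\hat g_l(\omega)e^{\mathrm i\omega\cdot u}$, a finite sum. For a list $\mathbf d$ of vectors in $I^K$, put $V(\mathbf d)=\sum_j|d_j|^2/\nu$ and

$$\psi_l(\mathbf d)=\sum_\omega\hat g_l(\omega)\,e^{-\mathrm i\omega\cdot u_0-s^2|\omega|^2/2}\prod_j\Big(1+\frac{\mathrm i\,\omega\cdot d_j}{\sqrt\nu}\Big).$$

These functions are real, sum to one, and are affine in each $d_j$. When $V$ is bounded, they are bounded and their gradients in any one $d_j$ are $O(\nu^{-1/2})$. Deleting an entry is the same as setting it to zero.

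The expansion $\log(1+\mathrm iy)=\mathrm iy+y^2/2+O(|y|^3)$ shows that, when $V(\mathbf d)\le s^2$,

$$\psi_l(\mathbf d)=E\,g_l\Big(\sum_jd_j/\sqrt\nu-u_0+\xi\Big)+O(\nu^{-1/2}),\tag{A1}$$

where $\xi$ is centered normal with the positive semidefinite covariance $s^2\mathrm{Id}-\sum_jd_jd_j^\top/\nu$. Each $g_l$ is bounded away from zero (we use only periodic rules). So for large $N$, the vector $\psi(\mathbf d)$ is a lottery whenever $V(\mathbf d)\le s^2$.

*The design.* Let $\chi$ equal 0 below $s^2-\tau$ and 1 above $s^2$. Let $\bar\chi$ equal 1 below $2s^2$ and 0 above $3s^2$. Interpolate both linearly. Write $V=V(\mathbf d)$ and $V_j=V(\mathbf d_{-j})$.

Set $\lambda_j=\chi(V_j)^2$, and use the lottery $\psi(\mathbf d_{-j})$ when $V_j\le s^2$. Otherwise the lottery has weight zero in $\Phi$, so in all cases we may write $R_j=\sum_l\psi_l(\mathbf d_{-j})\phi_{x_l}(v_j)$.

For fixed $\mathbf v$, the sum $Q(\mathbf d)=\sum_jR_j$ is affine in each $d_j$. Let $\mathbf a=(a(v_1),\dots,a(v_N))$. Let $Q_j$ be the gradient of $Q$ in $d_j$, evaluated with entries $a(v_i)$ for $i<j$ and $d_i$ for $i>j$. It depends on neither $v_j$ nor $d_j$, and

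$$\sum_jQ_j\cdot(a(v_j)-d_j)=Q(\mathbf a)-Q(\mathbf d).\tag{A2}$$

Set $b_j=\bar\chi(V_j)Q_j$ if $\sum_{i\ne j}|\phi_x(v_i)-\phi_{x'}(v_i)|\le2A\nu$ for all the prices in (i). Set $b_j=0$ otherwise.

Those inequalities bound $V(\mathbf a_{-j})$. Because the $\psi_l$ sum to one, we may replace $\phi_{x_l}$ by $\phi_{x_l}-\phi_{x_1}$ in $Q_j$. Hence $|Q_j|\le C\sqrt\nu$ whenever the inequalities hold and $V_j\le4s^2$. In particular $|b_j|\le C\sqrt\nu$ always, and $|\Phi|\le CN^{3/2}$.

*Typical valuations.* Call $\mathbf v$ typical if

- $\sum_j|\phi_x(v_j)-\phi_{x'}(v_j)|\le2A\nu$ for the prices in (i);
- $|\sum_j[\phi_x(v_j)-\phi_{x'}(v_j)]|\le2\delta\nu$ for the prices in (ii);
- $\sum_{j,e}\kappa_e(v_j)\le[(1-\varepsilon)(s^2-\tau)-\tau/2]\,\nu$.

All summands are bounded, and $|\kappa_e|\le C|a_e|$ because prices are at least $1/\bar p$. By (i), each sum has variance $O(\nu)$. Bernstein's inequality shows that $\mathbf v$ is typical except with probability $Ce^{-c_0\nu}$.

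Fix a typical $\mathbf v$, and put $S=\sum_j\phi_{x_1}(v_j)$, $c_j=c(v_j,d_j)$, and $\tau'=\tau/(8\gamma K)$. The definition of $c$ gives

$$\sum_jc_j\ge S+(\tau'-2\delta)\nu\qquad\text{when }V\ge s^2-\tau.\tag{A3}$$

Next, $Q(\mathbf d)-S=\sum_{j,l}\psi_l(\mathbf d_{-j})[\phi_{x_l}(v_j)-\phi_{x_1}(v_j)]$. When $V$ is bounded, replacing $\psi_l(\mathbf d_{-j})$ by $\psi_l(\mathbf d)$ changes this by $O(\sqrt\nu)$. Thus

$$|Q(\mathbf d)-S|\le C(\delta\nu+\sqrt\nu)\qquad\text{when }V\le4s^2\text{ or }\mathbf d=\mathbf a,\tag{A4}$$

with $C$ independent of $\delta$. We claim that, for small $\delta$ and large $N$,

$$\Phi(\mathbf v,\mathbf d)\ge Q(\mathbf a)-C/\nu\qquad\text{for every }\mathbf d.\tag{A5}$$

First suppose $V\le2s^2$. Then $b_j=Q_j$ for all $j$, and (A2) gives

$$\Phi=Q(\mathbf a)+\sum_j\lambda_j(c_j-R_j).$$

If $V\le s^2-\tau$, all the $\lambda_j$ vanish. Otherwise (A3) and (A4) give $\sum_j(c_j-R_j)\ge\tau'\nu/2$. Each $c_j-R_j$ is bounded, and $0\le\chi(V)^2-\lambda_j\le2\chi(V)|d_j|^2/(\tau\nu)$. Therefore

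$$\sum_j\lambda_j(c_j-R_j)\ge\tfrac12\tau'\nu\,\chi(V)^2-C\chi(V)\ge-C/\nu.$$

Now suppose $V>2s^2$. For large $N$, all the $\lambda_j$ equal one. If $V>4s^2$, all the $b_j$ vanish. If $V\le4s^2$, then $|\bar\chi(V_j)-\bar\chi(V)|\le|d_j|^2/(s^2\nu)$, and (A2) gives

$$\sum_jb_j\cdot(a(v_j)-d_j)=\bar\chi(V)[Q(\mathbf a)-Q(\mathbf d)]+O(\sqrt\nu).$$

In both cases (A3) and (A4) yield $\Phi-Q(\mathbf a)\ge\tau'\nu-C(\delta\nu+\sqrt\nu)\ge0$. This proves (A5).

*Expectations.* By independence and (i),

$$E_F\prod_j\big|1+\mathrm i\,\omega\cdot a(v_j)/\sqrt\nu\big|^2\le\exp\big(N|\omega|^2E_F|a|^2/\nu\big)\le C,$$

so $E_FQ(\mathbf a)^2\le CN^2$. Since $\nu\ge\sqrt N$, the Cauchy-Schwarz inequality and the bound on $|\Phi|$ show that atypical valuations contribute $O(1/\nu)$. Hence

$$E_F\inf_{\mathbf d}\Phi\ge E_FQ(\mathbf a)-C/\nu.$$

Because $\psi_l$ is affine in each entry, independence also gives

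$$E_FQ(\mathbf a)=N\sum_l\pi(x_l|F)\,\psi_l(m,\dots,m),$$

with $N-1$ entries. Adding an $N$th entry changes $\psi_l$ by $O(\nu^{-1/2})$. By (iii), formula (A1) then applies, and (3) follows. ∎

**PROOF OF ATTAINABILITY IN PROPOSITION 3:**

Fix $\beta,\varepsilon,B,\eta$. Offer the pilot buyers the price that is most profitable against the other bids. By Hoeffding's inequality and the boundedness of $f$, the total expected loss on them is at most $C\beta$.

Let $p<p'$ be the two most profitable prices under the pilot's empirical distribution $\tilde F$. If their empirical profits differ by more than $B/\sqrt N$, post the better one. Otherwise apply Lemma 3 with this pair, the same two prices as candidates, $\nu=N$, $u_0=0$, and $\tau=\varepsilon$. Let $s^2$ be the smallest multiple of $\varepsilon$ with

$$(1-\varepsilon)(s^2-\varepsilon)-\varepsilon\ge\max\{E_{\tilde F}\kappa,0\}+\varepsilon.$$

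Only finitely many values of $s$ arise, so the lemma's constants can be taken uniform. Use a rule that puts weight at least $1-\eta$ on $p'$ for $u\in[\eta,2B]$, and on $p$ for $u\in[-2B,-\eta]$. For large $N$, conditions (i)–(iii) hold whenever $\tilde F$ is within a small fixed distance of $F$. This fails with exponentially small probability.

Let $W_N(x|F)$ be the expected weight placed on price $x$, counting 1 if it is posted and $\bar g+C/\sqrt N$ if it is a candidate. Up to $o(1)$, the loss on the $N$ buyers is at most

$$\sum_{x^*\ne x}\int_{\{F:\ x^*\text{ optimal}\}}N[\pi(x^*|F)-\pi(x|F)]\,W_N(x|F)\,\mu(dF).$$

In each term, write the profit gap as $h/\sqrt N$, and let $F_0$ be the orthogonal projection of $F$ onto the hyperplane where the gap is zero. In the coordinates $(F_0,h)$ the integrand is $hW_Nf/|\nabla m|$.

Price $x$ is used only if its pilot profit is within $B/\sqrt N$ of the best. Hence $W_N\le Ce^{-c_0\beta(h-B)_+^2}$, which gives an integrable bound. We may therefore take upper limits inside the integral. Only points $F_0$ at which both prices are optimal contribute, and almost all of them have no third optimal price.

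At such a point, with probability tending to one, the pilot's two best prices are $x^*$ and $x$, and by (1) we have $s^2\le\bar s^2\equiv\sigma^2(F_0)+C\varepsilon$. The probability that $x$ is posted is at most $e^{-c_0\beta(h+B)^2}$. For $h>3B/2$, the probability that it is a candidate is at most $e^{-c_0\beta(h-B)^2}$. For $h\le3B/2$, its limiting weight as a candidate is at most

$$\mathbf 1\{h\le\eta\}+\mathcal N\Big(-\frac{h-\eta}{\bar s}\Big)+\mathcal N\Big(-\frac B{2\bar s}\Big)+\eta.$$

Multiply these bounds by $h$ and integrate. Letting $\eta\to0$ and then $B\to\infty$ leaves

$$\int_0^\infty h\,\mathcal N(-h/\bar s)\,dh=\bar s^2/4.$$

Each pair of prices appears in both orders. Letting $\varepsilon,\beta\to0$ gives

$$\limsup_nL_n^*(\mu)\le\tfrac12\sum_{p<p'}\int\sigma^2_{pp'}\,d\mu_{pp'},$$

which is the right side of (6).

For (7), offer each buyer the price that is most profitable against the other bids. The same change of variables and domination apply. By the central limit theorem, the probability of choosing $x$ tends to $\mathcal N(-h/\sigma_0)$, where $\sigma_0^2=E_{F_0}a^2=\pi^*(F_0)(p'-p)$. Integrating gives the right side of (7). ∎
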